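# Locally compact metric spaces in two-sided duality are Lipschitz manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let two complete metric spaces, each with at least two points, be linked by a real-valued coupling. Suppose that its conjugacy exchanges rotundity and smoothness for functions on either space, up to arbitrary constants. We prove that if one space is locally compact, then both are bi-Lipschitz homeomorphic to normed spaces of the same finite dimension. The distortion is at most the ratio of the two constants, and this bound is optimal. A local version characterizes Lipschitz manifolds among locally compact metric spaces. A large-scale version characterizes, up to bi-Lipschitz equivalence, Delone sets among uniformly discrete spaces with finite balls.

**Keywords:** bi-Lipschitz parametrization, conjugacy, coupling, duality, Lipschitz multimap, rotundity, slope, smoothness.

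## 1. Introduction

The Fenchel conjugate of a rotund function is smooth, and that of a smooth function is rotund. This principle was developed by Asplund (1968) and Asplund and Rockafellar (1969), and put in quantitative form by Azé and Penot (1995). Rolewicz (1993, 1994) carried it over to metric spaces. Penot (2003) gave it a symmetric setting, in which two metric spaces $X$ and $Y$ are linked by a coupling $c$. The mixed differences of $c$ satisfy an upper estimate with a constant $\lambda$ and a lower estimate with a constant $\kappa$. When the lower estimate holds in both variables, the two spaces can be interchanged, like a Banach space and its dual.

How far does this free duality from linear spaces? The one-sided conditions can be met on any metric space, by taking for $Y$ its Lipschitz functions. The two-sided conditions are verified in Penot (2003) only for bilinear couplings. One would like to know whether a Sierpiński carpet, a Menger curve, a branched polyhedron or the Heisenberg group can have a dual, when no restriction is put on the constants.

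We show that none of them can, and we determine the locally compact spaces that do. Let $X$ and $Y$ be locally complete, with at least two points, and let $c$ satisfy the two-sided conditions, even in an infinitesimal form. If one point of $X$ has a compact neighborhood, then $X$ and $Y$ embed as open subsets of normed spaces of the same finite dimension, with distortion at most $\lambda/\kappa$ (Theorem 5.1). The embeddings are onto when the spaces are complete. We also prove that Penot's conditions are necessary for the exchange of rotundity and smoothness on complete spaces. Consequently, among complete locally compact spaces, the existence of such a conjugacy characterizes the bi-Lipschitz copies of $\mathbb R^n$ (Theorem 5.2). If the lower estimates are imposed only on large balls, one obtains exactly the relatively dense subsets of $\mathbb R^n$ (Theorem 5.3).

To our knowledge, earlier results of related kinds all assume more structure. Artstein-Avidan and Milman (2009) characterize the Legendre transform, but on a given space $\mathbb R^n$. Hitzelberger and Lytchak (2007) recognize convex subsets of Banach spaces through affine functions, which presupposes geodesics. The twist condition of optimal transport (Villani, 2009) is the differential counterpart of the lower estimate, and is formulated on manifolds. Recognizing the spaces that are bi-Lipschitz to $\mathbb R^n$ is known to be delicate (Semmes, 1996). The criterion of Heinonen and Keith (2011) starts from an Ahlfors regular, locally linearly contractible homology manifold in a Euclidean space. Here no measure, dimension or connectedness is given.

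The difficulty is that there is initially nothing along which to differentiate $c$. We overcome it by finding a linear graph inside a weak tangent of the graph of any Lipschitz multimap between Euclidean spaces. David and Eriksson-Bique (2020) obtain a stronger conclusion, a splitting of tangents, from a measure with independent Alberti representations. Such a measure is not available to us. Two ingredients have familiar antecedents. The choice of an extremal direction is reminiscent of the differentiation arguments in Bates et al. (1999), and the use of a finite net to bound dimension appears in Keith (2004).

Section 2 contains the definitions, their relation to conjugacy, and examples. Section 3 produces planes in weak tangents. Section 4 treats limits and derivatives of couplings. In Section 5 we pass back and forth between $X$ and $Y$, gaining one dimension at each passage, until the spaces are Euclidean.

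## 2. Preliminaries and two-sided pairings

All metrics are denoted by $d$, and $B(z,r)$ is the closed ball. A space is *locally complete* if each point is the center of a complete ball of positive radius. Subsets of Euclidean spaces carry the Euclidean distance. The spaces $X$ and $Y$ have at least two points.

For a coupling $c:X\times Y\to\mathbb R$ we set
$$\Delta(x,x';y,y'):=c(x,y)-c(x',y)-c(x,y')+c(x',y').$$
Following Penot (2003), $c$ is *$\lambda$-submetric* if
$$|\Delta(x,x';y,y')|\le\lambda\, d(x,x')\,d(y,y')\qquad\forall x,x'\in X,\ \forall y,y'\in Y. \tag{1}$$
It is a *$\kappa$-super-metric pairing* if the following hold on all balls $B(y',r)$ of $Y$ and $B(x',r)$ of $X$:
$$\sup_{y\in B(y',r)}\Delta(x,x';y,y')\ge\kappa r\,d(x,x')\qquad\forall x,x'\in X, \tag{2}$$
$$\sup_{x\in B(x',r)}\Delta(x,x';y,y')\ge\kappa r\,d(y,y')\qquad\forall y,y'\in Y. \tag{3}$$

We use an infinitesimal form of these conditions. The *ascending slope* of a function $u$ at $z$ is
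$$\limsup_{w\to z}\frac{(u(w)-u(z))^+}{d(w,z)},$$
with the value $0$ at isolated points. We call $u$ *$a$-steep* if this slope is at least $a$ everywhere.

DEFINITION 2.1. *Given $\kappa,\lambda>0$, a coupling $c$ is a $(\kappa,\lambda)$-pairing if (1) holds and, for all $x,x',y,y'$, the function $c(x,\cdot)-c(x',\cdot)$ is $\kappa d(x,x')$-steep and the function $c(\cdot,y)-c(\cdot,y')$ is $\kappa d(y,y')$-steep. Two spaces are in duality if they carry a $(\kappa,\lambda)$-pairing for some $\kappa,\lambda$.*

The steepness conditions follow if (2) and (3) hold, at each center, along a sequence of radii tending to $0$. This is Rolewicz's monotonicity property for $c$ and its transpose. Being in duality is symmetric and invariant under bi-Lipschitz changes of the metrics. A space in duality with another has no isolated point.

The next two lemmas are standard consequences of the principle of Ekeland (1974).

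LEMMA 2.1. *Let $u$ be continuous on a metric space $Z$, and let $B(z,r)$ be complete. If the ascending slope of $u$ is at least $a>0$ on $B(z,r)$, then $\sup_{B(z,r)}u\ge u(z)+ar$.*

*Proof.* Otherwise the supremum is less than $u(z)+br$ for some $b\in(0,a)$. Ekeland's principle gives $z'\in B(z,r)$ such that $u(z')\ge u(z)+b\,d(z,z')$ and $u\le u(z')+b\,d(\cdot,z')$ on $B(z,r)$. The first inequality gives $d(z,z')<r$. The second then bounds the slope at $z'$ by $b$, a contradiction. ■

Thus a $(\kappa,\lambda)$-pairing satisfies (2) and (3) on every complete ball.

LEMMA 2.2. *Let $\pi:Z\to\mathbb R^k$ be Lipschitz, and suppose that $\langle h,\pi\rangle$ is $a|h|$-steep for every $h$, with $a>0$. If $B(z,r)$ is compact, then $\pi(B(z,r))\supset B(\pi(z),ar)$.*

*Proof.* Let $p\notin\pi(B(z,r))$ and $u:=-|\pi-p|$. For $w\in B(z,r)$, let $h$ be the unit vector in the direction of $p-\pi(w)$. Then
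$$u(w')-u(w)=\langle h,\pi(w')-\pi(w)\rangle+o(d(w',w)).$$
Lemma 2.1 gives $0>\max_{B(z,r)}u\ge-|\pi(z)-p|+ar$. ■

We now relate Definition 2.1 to the conjugacy $f^c(y):=\sup_x(c(x,y)-f(x))$. Given $f$ finite at $x_0$, and $y_0\in Y$, put
$$R(x):=f(x)-f(x_0)-c(x,y_0)+c(x_0,y_0).$$
We say that $f$ is *$a$-rotund* at $(x_0,y_0)$ if $R\ge\frac a2d(\cdot,x_0)^2$. It is *$a$-smooth* there if $0\le R\le\frac a2d(\cdot,x_0)^2$. The same terms apply to functions on $Y$.

DEFINITION 2.2. *The conjugacy exchanges rotundity and smoothness with constants $\kappa,\lambda$ if the following hold for functions on either space, at every pair of points and for every $a>0$:*

*(a) the conjugate of an $a$-rotund function is $\lambda^2/a$-smooth at the transposed pair;*

*(b) the conjugate of an $a$-smooth function is $\kappa^2/a$-rotund at the transposed pair.*

Penot (2003), Propositions 4.1 and 5.1, proves (a) and (b) for every $\lambda$-submetric, $\kappa$-super-metric pairing, and does so for general growth functions. The quadratic case is enough for a converse.

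PROPOSITION 2.1. *If the conjugacy exchanges rotundity and smoothness with constants $\kappa,\lambda$, then $c$ is a $(\kappa,\lambda)$-pairing.*

*Proof.* Write $\delta:=d(x,x_0)$, $\rho:=d(y,y_0)$ and $\Delta:=\Delta(x,x_0;y,y_0)$. The function $f:=c(\cdot,y_0)+\frac a2d(\cdot,x_0)^2$ is $a$-rotund at $(x_0,y_0)$, and $f^c(y_0)=0$. By (a),
$$\Delta\le\frac a2\delta^2+\frac{\lambda^2}{2a}\rho^2 .$$
Taking the infimum over $a$ gives $\Delta\le\lambda\delta\rho$. Exchanging $x$ and $x_0$ gives (1).

The function $g:=c(x_0,\cdot)+\frac a2d(\cdot,y_0)^2$ is $a$-smooth at $(y_0,x_0)$, and $g^c(x_0)=0$. By (b),
$$\sup_y\Big(\Delta-\frac a2\rho^2\Big)\ge\frac{\kappa^2\delta^2}{2a}.$$
For $\delta>0$ and $0<\kappa'<\kappa$ there is therefore a point $y$ with
$$\Delta>\frac a2\rho^2+\frac{\kappa'^2\delta^2}{2a}\ge\kappa'\delta\rho .$$
By (1), $0<\rho<2\lambda\delta/a$. Letting $a\to\infty$ and then $\kappa'\to\kappa$ shows that $c(x,\cdot)-c(x_0,\cdot)$ has slope at least $\kappa\delta$ at $y_0$. The other variable is treated in the same way. ■

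The following examples delimit what can be expected.

EXAMPLE 1 (nonlinear pairings)

On $\mathbb R^n\times\mathbb R^n$, the coupling $\langle x,y\rangle+\varepsilon\sin x_1\sin y_1$ is a $(1-\varepsilon,1+\varepsilon)$-pairing for $0<\varepsilon<1$. The differences $c(x,\cdot)-c(x',\cdot)$ span a space of dimension $n+1$ modulo constants. Hence no change of variables turns $c$ into a bilinear form on $\mathbb R^n\times\mathbb R^n$ plus functions of one variable.

EXAMPLE 2 (one-sided duality)

Let $X\subset\mathbb R$ be compact, let $M$ be any compact metric space, and give $Y:=\mathbb R\times M$ the sum metric. The coupling $c(x,(t,m)):=xt$ satisfies (1) and (2) with $\kappa=\lambda=1$. Without (3), neither space need be a manifold.

EXAMPLE 3 (lack of local compactness)

Let $Y$ be the space of convergent sequences with the sup norm, and give $X:=\ell_1\times\{0,1\}$ the sum metric. Put $c((x,s),y):=\sum x_iy_i+s\lim y_i$. Then $X$ sits isometrically in $Y^*$, and $\ell_1$ is norming for $Y$. Hence (1)–(3) hold with $\kappa=\lambda=1$. Both spaces are complete and separable, but $X$ is disconnected.

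## 3. From Lipschitz multimaps to planes

Convergence of subsets of $\mathbb R^N$ is understood in the sense of Painlevé–Kuratowski. Every sequence of sets meeting a fixed ball has a subsequence with a nonempty closed limit. On nonempty closed sets this convergence is metrizable (Rockafellar, Wets, 1998, Chapter 4).

For a nonempty closed set $Z$, let $\mathcal W(Z)$ be the family of nonempty limits of sequences $t_j(Z-a_j)$, with $t_j>0$ and $a_j\in\mathbb R^N$. We call its members *weak tangents*, although all centers and scales are allowed. The family is stable under translations, dilations and nonempty limits. In particular, $\mathcal W(Z')\subset\mathcal W(Z)$ for $Z'\in\mathcal W(Z)$.

Let $P$ and $W$ be finite-dimensional Euclidean spaces. A closed set $Z\subset P\times W$ has the *$L$-lifting property* if
$$\forall z\in Z,\ \forall h\in P,\ \exists v\in W:\qquad z+(h,v)\in Z,\quad |v|\le L|h|.$$
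Equivalently, $Z$ is the graph of a multimap that is $L$-Lipschitz for the Hausdorff distance. This property passes to weak tangents.

PROPOSITION 3.1. *If a nonempty closed set $Z\subset P\times W$ has the $L$-lifting property, then some member of $\mathcal W(Z)$ contains the graph of a linear map $T:P\to W$ with $\|T\|\le L$.*

*Proof.* We use induction on $\dim P$, the case $P=\{0\}$ being clear. Since $Z$ is closed, there is a least admissible constant, and we may assume that it is $L$. If $L=0$, then $Z$ contains a translate of $P\times\{0\}$. Otherwise we dilate $W$ so that $L=1$.

*Step 1: an extremal half-space.* Let $0<\theta<1$. The $\theta$-lifting property fails, and the fibers of $Z$ are closed. So there are $(p_0,w_0)\in Z$, $p_1\in P$ and $\varepsilon>0$ such that
$$|w-w_0|>\theta|p_1-p_0|+\varepsilon\qquad\text{whenever }(p_1,w)\in Z.$$
The coercive function
$$\Phi(p,w):=\theta|p-p_1|+(|w-w_0|^2+\varepsilon^2)^{1/2}$$
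attains its minimum on $Z$ at some point $z_\theta$. Comparison with $(p_0,w_0)$ shows that the first component of $z_\theta$ is not $p_1$. Hence $\Phi$ is differentiable at $z_\theta$, with gradient $(-\theta e_\theta,g_\theta)$, where $|e_\theta|=1$ and $|g_\theta|\le1$.

Choose $\theta_j\to1$ such that $e_{\theta_j}\to e$ and $g_{\theta_j}\to g$. By minimality, for $t_j$ large enough,
$$\langle g_{\theta_j},w\rangle-\theta_j\langle e_{\theta_j},p\rangle\ge-1/j\qquad\text{on }t_j(Z-z_{\theta_j})\cap B(0,j).$$
A subsequence of the sets $t_j(Z-z_{\theta_j})$ converges to some $Z_0\in\mathcal W(Z)$. This set contains $0$ and satisfies
$$s(p,w):=\langle g,w\rangle-\langle e,p\rangle\ge0\qquad\text{on }Z_0 .$$
Lifting $e$ from the origin gives $v$ with $|v|\le1$ and $\langle g,v\rangle\ge1$. Thus $|g|=1$. Put $u:=(e,g)$ and $H:=e^\perp\times g^\perp$. Then $\{s=0\}=\mathbb Ru\oplus H$.

*Step 2: lifting within the boundary hyperplane.* We construct sets $Z_i\in\mathcal W(Z)$ containing $0$, on which $s\ge0$. Suppose $Z_i$ is given, and put $C_i:=Z_i\cap\{s=0\}$. Let $z\in C_i$, $h\in e^\perp$ and $t>0$. Lifting $te+h$ gives a point $z+(te+h,\beta g+v)$ of $Z_i$ with
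$$v\in g^\perp,\qquad\beta^2+|v|^2\le t^2+|h|^2 .$$
Since $s\ge0$ at this point, $\beta\ge t$. Therefore, with $\sigma:=\beta-t$,
$$z+(h,v)+(0,\sigma g)\in Z_i-tu,\qquad |v|\le|h|,\qquad0\le\sigma\le\frac{|h|^2}{2t}. \tag{4}$$
The case $h=0$ gives $C_i+\mathbb R_+u\subset C_i$.

Let $Z_{i+1}$ be the limit of a subsequence of $(Z_i-ju)_{j\ge1}$. Since $s(u)=0$, we have $s\ge0$ on $Z_{i+1}$. The preceding inclusion gives
$$C_i+\mathbb Ru\subset C_{i+1}. \tag{5}$$
Letting $t=j\to\infty$ in (4) gives
$$\forall z\in C_i,\ \forall h\in e^\perp,\ \exists v\in g^\perp:\qquad z+(h,v)\in C_{i+1},\quad|v|\le|h|. \tag{6}$$

*Step 3: reduction of the dimension.* Let $C$ be the closure of the increasing union of the $C_i$. Let $Z_\infty\in\mathcal W(Z)$ be the limit of a subsequence of $(Z_i)$. Then $C\subset Z_\infty$. By (5), $C=\mathbb Ru+A$, where $A:=C\cap H$ is closed and nonempty. By (6) and a passage to the limit, $A$ has the $1$-lifting property in $e^\perp\times g^\perp$.

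By induction, some sequence $t_j(A-a_j)$ with $a_j\in H$ converges to a set containing the graph of a linear map $T':e^\perp\to g^\perp$ with $\|T'\|\le1$. A subsequence of $t_j(Z_\infty-a_j)$ then converges to a member of $\mathcal W(Z)$ containing $\mathbb Ru+\operatorname{graph}T'$. This subspace is the graph of the map $T$ given by $Te=g$ and $T|_{e^\perp}=T'$. Its norm is $1$. ■

## 4. Limits and derivatives of couplings

Compactness of one ball on one side has a global effect on the other side.

LEMMA 4.1. *Suppose that $c$ satisfies (1), and satisfies (3) on a compact ball $B(x_0,r)$ with $r>0$. Then $Y$ has a bi-Lipschitz embedding into a Euclidean space.*

*Proof.* Let $x_1,\dots,x_N$ be a $\frac{\kappa r}{2\lambda}$-net of the ball. By (1) and (3),
$$\frac{\kappa r}2\,d(y,y')\le\max_i|\Delta(x_i,x_0;y,y')|\le\lambda r\,d(y,y').$$
So $y\mapsto(c(x_i,y)-c(x_0,y))_{i\le N}$ is such an embedding. ■

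Next we pass to the limit in one space while keeping the other fixed. Let sets $X_j\subset\mathbb R^N$ converge to $X'\ne\emptyset$. Let $c_j$ be $\lambda$-submetric couplings on $X_j\times Y$, with mixed differences $\Delta_j$. Fix $y_*\in Y$, a convergent sequence $x_j^*\in X_j$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. For $x\in X'$ put
$$c'(x,y):=\lim_{\mathcal U}\Delta_j(x_j,x_j^*;y,y_*),\qquad\text{where }x_j\in X_j,\ x_j\to x. \tag{7}$$

LEMMA 4.2. *The coupling $c'$ is well defined and $\lambda$-submetric. Moreover:*

*(a) If all the $c_j$ satisfy (2) on a compact ball of $Y$, then so does $c'$.*

*(b) Let $r>0$. Suppose that, for every $R$ and all large $j$, the coupling $c_j$ satisfies (3) on the balls of radius $r$ centered in $X_j\cap B(0,R)$. Then $c'$ satisfies (3) on all balls of radius $r$.*

*Proof.* By (1), the functions $\Delta_j(\cdot,x_j^*;\cdot,y_*)$ are uniformly bounded and equi-Lipschitz on bounded sets. So (7) does not depend on the sequence $(x_j)$. It also remains true when $x=\lim_{\mathcal U}x_j$ and $y$ is replaced on the right by points $y_j$ with $\lim_{\mathcal U}y_j=y$. These functions have the same mixed differences as the $c_j$, so (1) passes to the limit.

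For (a), approximate $x,x'\in X'$ by points $x_j,x_j'\in X_j$. Choose $y_j$ in the given ball attaining the supremum in (2), and take $y:=\lim_{\mathcal U}y_j$.

For (b), approximate $x'$ by $x_j'\in X_j$. Choose $x_j\in B(x_j',r)$ attaining the supremum in (3) up to $1/j$. Then $x:=\lim_{\mathcal U}x_j$ lies in $X'\cap B(x',r)$ and gives the required inequality. ■

COROLLARY 4.1. *Let $X\subset\mathbb R^N$ be in duality with a locally compact space $Y$. Then $X'$ is in duality with $Y$ in each of the following cases:*

*(a) $X$ is closed and $X'\in\mathcal W(X)$;*

*(b) $X$ is locally compact, $x_0\in X$, and $X'$ is the limit of a subsequence of $j(X-x_0)$.*

*Proof.* On $X_j:=t_j(X-a_j)$ use $c_j(x,y):=t_j\,c(a_j+x/t_j,y)$, which is a pairing with the same constants as $c$. In both cases, the balls of $X_j$ occurring in Lemma 4.2(b) are compact for large $j$. By Lemmas 2.1 and 4.2, $c'$ satisfies (3) on all balls and (2) on all compact balls. So it is a $(\kappa,\lambda)$-pairing. ■

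Once one of the spaces is Euclidean, differentiation identifies the other. Besides Rademacher's theorem, we use the theorem of Kirchheim (1994). It states that if $f$ is a Lipschitz map from an open subset of $\mathbb R^n$ to a metric space, then for almost every $x_0$ there is a seminorm with $d(f(x_0+h),f(x_0))=\|h\|+o(|h|)$.

LEMMA 4.3. *Let $X$ be an open subset of $\mathbb R^n$, with a metric $d$ that is bi-Lipschitz equivalent to the Euclidean one. Let $Y$ be separable and $y_*\in Y$. Suppose that $c$ satisfies (1) and that every function $c(\cdot,y)-c(\cdot,y')$ is $\kappa d(y,y')$-steep. Then, for almost every $x_0\in X$, there is a norm $\|\cdot\|$ on $\mathbb R^n$ such that the following hold.*

*(a) For every $y$, the function $c(\cdot,y)-c(\cdot,y_*)$ has a derivative $\psi(y)$ at $x_0$, and*
$$\kappa\,d(y,y')\le\|\psi(y)-\psi(y')\|^*\le\lambda\,d(y,y'). \tag{8}$$

*(b) If (2) holds on a compact ball $B(y',r)$, then*
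$$\max_{y\in B(y',r)}\langle\psi(y)-\psi(y'),h\rangle\ge\kappa r\|h\|\qquad\forall h\in\mathbb R^n.$$

*(c) If $c$ is a $(\kappa,\lambda)$-pairing and $Y$ is locally compact, then $\psi(Y)$ is open. It is the whole space if $Y$ is complete.*

*Proof.* For almost every $x_0$ we have $d(x_0+h,x_0)=\|h\|+o(|h|)$ for some seminorm. It is a norm because the metrics are equivalent. For almost every $x_0$, the derivative $\psi(y)$ exists for all $y$ in a countable dense set. It then exists for all $y$, since $c(\cdot,y)-c(\cdot,y')$ is $\lambda d(y,y')$-Lipschitz. The ascending slope of this last function at $x_0$ equals $\|\psi(y)-\psi(y')\|^*$, which gives (8).

As $t\downarrow0$, the equi-Lipschitz functions $t^{-1}\Delta(x_0+th,x_0;\cdot,y')$ converge to $\langle\psi-\psi(y'),h\rangle$ pointwise, hence uniformly on compact sets. This gives (b).

Under the assumptions of (c), assertion (b) applies to all small balls, so $\langle\psi,h\rangle$ is $\kappa\|h\|$-steep. By Lemma 2.2, $\psi(Y)$ is open. If $Y$ is complete, (8) shows that it is also closed. ■

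## 5. From duality to Euclidean structure

We can now state the main result.

THEOREM 5.1. *Let $c$ be a $(\kappa,\lambda)$-pairing between locally complete metric spaces $X$ and $Y$, each with at least two points. Suppose that some point of $X$ has a compact neighborhood. Then there are normed spaces $E$ and $F$ of the same finite dimension $n\ge1$, and maps $\varphi:X\to E$ and $\psi:Y\to F$ with open images, such that*
$$\kappa\,d(x,x')\le\|\varphi(x)-\varphi(x')\|\le\lambda\,d(x,x')\qquad\forall x,x'\in X,$$
$$\kappa\,d(y,y')\le\|\psi(y)-\psi(y')\|\le\lambda\,d(y,y')\qquad\forall y,y'\in Y.$$
*The map $\varphi$ is onto if and only if $X$ is complete, and likewise for $\psi$ and $Y$.*

Its core is the following special case, in which constants play no role.

PROPOSITION 5.1. *If two closed subsets $X_0$ and $Y_0$ of $\mathbb R^N$ are in duality, then both are bi-Lipschitz homeomorphic to $\mathbb R^n$ for the same $n\ge1$.*

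*Proof.* Let $\mathcal C$ be the family of closed subsets of $\mathbb R^N$ that can be joined to $X_0$ by a finite chain of closed subsets of $\mathbb R^N$, each in duality with the next. Every member is in duality with some member, and $\mathcal C$ is stable under translations. Let $n\le N$ be the largest dimension of a linear subspace contained in a member of $\mathcal C$. Choose $X\in\mathcal C$ containing such a subspace $V$, and a pairing $c$ of $X$ with some $Y\in\mathcal C$.

We first make the coupling linear along $V$. Fix $y_*\in Y$. As in the proof of Lemma 4.3, there is $v_0\in V$ at which the restrictions to $V$ of all the functions $c(\cdot,y)-c(\cdot,y_*)$ are differentiable. Let $X'$ be the limit of a subsequence of $j(X-v_0)$. It contains $V$. By Corollary 4.1, formula (7) with $x_j^*=0$ defines a $(\kappa,\lambda)$-pairing $c'$ of $X'$ with $Y$, so $X'\in\mathcal C$. For $v\in V$, the number $c'(v,y)$ is the derivative of $c(\cdot,y)-c(\cdot,y_*)$ at $v_0$ in the direction $v$. Hence $c'(\cdot,y)$ is linear on $V$.

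We claim that $X'=V$. Suppose that there is $x_1\in X'\setminus V$, and let $V_1:=V\oplus\mathbb Rx_1$. Define a Lipschitz map $\pi:Y\to V_1$ by
$$\langle v+tx_1,\pi(y)\rangle:=c'(v,y)+t\,c'(x_1,y)\qquad(v\in V,\ t\in\mathbb R).$$
For $t=0$, the right-hand side is $c'(v,y)-c'(0,y)$. For $t\ne0$, it is
$$t\,\big(c'(x_1,y)-c'(-v/t,y)\big).$$
Whatever the sign of $t$, it is therefore a $\kappa|v+tx_1|$-steep function of $y$. By Lemma 2.2, the closed set
$$Z:=\{(\pi(y),y):y\in Y\}\subset V_1\times\mathbb R^N$$
has the $\kappa^{-1}$-lifting property. By Proposition 3.1, some $Z'\in\mathcal W(Z)$ contains a linear subspace of dimension $n+1$.

The set $Z$ is a bi-Lipschitz copy of $Y$, so it is in duality with $X'$. By Corollary 4.1, so is $Z'$. The inequality $|p-p'|\le\operatorname{Lip}(\pi)|w-w'|$ holds for points $(p,w),(p',w')$ of $Z$, hence also for points of $Z'$. So the projection onto $\mathbb R^N$ is a bi-Lipschitz map of $Z'$ onto a closed set $Y'$. This set is in duality with $X'$, hence belongs to $\mathcal C$. It contains a subspace of dimension $n+1$, which contradicts the choice of $n$ and proves the claim.

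Thus $V\in\mathcal C$, and $n\ge1$ since $V$ has no isolated point. By Lemma 4.3, a closed set in duality with a bi-Lipschitz copy of $\mathbb R^n$ is itself such a copy. Following chains from $V$, we see that this is true of every member of $\mathcal C$. ■

*Proof of Theorem 5.1.* By Lemmas 2.1 and 4.1, $Y$ embeds bi-Lipschitzly into a Euclidean space. Being locally complete, it is locally compact. The same lemmas then embed $X$, which is therefore locally compact as well.

View both spaces as subsets of one $\mathbb R^N$. Corollary 4.1(b) gives a closed set $X_1\subset\mathbb R^N$ in duality with $Y$. Applied in the other variable, it gives a closed set $Y_1\subset\mathbb R^N$ in duality with $X_1$. By Proposition 5.1, $X_1$ is bi-Lipschitz homeomorphic to some $\mathbb R^n$. Lemma 4.3, applied to $X_1$ and $Y$, shows that $Y$ is bi-Lipschitz homeomorphic to an open subset of $\mathbb R^n$.

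Now return to the original metrics and coupling. Lemma 4.3 applied to $(Y,X)$ gives $\varphi$. In particular, $X$ is bi-Lipschitz homeomorphic to an open subset of $\mathbb R^n$, so the same lemma applied to $(X,Y)$ gives $\psi$. It also shows that each map is onto when its domain is complete. The converse is clear. ■

For complete spaces we obtain a characterization with no loss in the constants.

THEOREM 5.2. *Let $X$ be a complete, locally compact metric space with at least two points, and let $D\ge1$. The following are equivalent:*

*(a) There is a coupling of $X$ with a complete metric space whose conjugacy exchanges rotundity and smoothness with constants $\kappa,\lambda$ such that $\lambda/\kappa=D$.*

*(b) There is a $\lambda$-submetric, $\kappa$-super-metric pairing of $X$ with a complete metric space such that $\lambda/\kappa=D$.*

*(c) There is a bijection $\varphi$ of $X$ onto a finite-dimensional normed space $E$ such that*
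$$d(x,x')\le\|\varphi(x)-\varphi(x')\|\le D\,d(x,x')\qquad\forall x,x'\in X.$$

*Proof.* Proposition 2.1 and Theorem 5.1 show that (a) implies (c). If (c) holds, take $Y:=E^*$ and $c(x,y):=\langle y,\varphi(x)\rangle$. Since $\varphi(B(x,r))\supset B(\varphi(x),r)$, relations (1)–(3) hold with $\kappa=1$ and $\lambda=D$. Finally, (b) implies (a) by the results of Penot (2003) recalled after Definition 2.2. ■

Thus the best ratio $\lambda/\kappa$ available on $X$ is exactly the least distortion of $X$ onto a finite-dimensional normed space.

Since Theorem 5.1 does not require completeness, it also has a local form.

COROLLARY 5.1. *A locally compact metric space without isolated points is locally bi-Lipschitz homeomorphic to open subsets of Euclidean spaces if and only if each point has an open neighborhood in duality with a locally complete metric space.*

*Proof.* Sufficiency follows from Theorem 5.1. Conversely, the inner product puts any nonempty open subset of $\mathbb R^n$ in duality with $\mathbb R^n$. ■

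Rolewicz (1994) extended Mazur's generic differentiability theorem to generalized convex functions on metric spaces. Two-sided duality yields an analogue of Rademacher's theorem.

COROLLARY 5.2. *Under the assumptions of Theorem 5.1, let $Y$ be complete, and let $f-c(\cdot,y_*)$ be locally Lipschitz for some $y_*\in Y$. Then, for $\mathcal H^n$-almost every $x_0\in X$, there is a unique $y\in Y$ such that*
$$f(x)=f(x_0)+c(x,y)-c(x_0,y)+o(d(x,x_0)).$$

*Proof.* Identify $X$ with an open subset of $\mathbb R^n$. For almost every $x_0$, the function $f-c(\cdot,y_*)$ is differentiable at $x_0$ and the map $\psi$ of Lemma 4.3 is a bijection. The displayed relation says exactly that $\psi(y)$ is this derivative. ■

Finally we consider discrete spaces, where (2) and (3) can hold only on large balls. A subset of $\mathbb R^n$ is *relatively dense* if the distance to it is a bounded function. It is a *Delone set* if it is also uniformly discrete.

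THEOREM 5.3. *Let $X$ and $Y$ be complete metric spaces, each with at least two points, and suppose that the balls of $X$ are compact. The following are equivalent:*

*(a) For some $\kappa,\lambda,r_0>0$, there is a coupling satisfying (1), and satisfying (2) and (3) on all balls of radius at least $r_0$.*

*(b) $X$ and $Y$ are bi-Lipschitz homeomorphic to relatively dense subsets of the same $\mathbb R^n$, with $n\ge1$.*

*In particular, a uniformly discrete space with finite balls and at least two points satisfies (a) for some such $Y$ if and only if it is bi-Lipschitz homeomorphic to a Delone set.*

*Proof.* Condition (a) is invariant under bi-Lipschitz changes of the metrics. If every point of $\mathbb R^n$ lies within distance $\rho>0$ of both $X$ and $Y$, then the inner product satisfies (a) with $\lambda=1$, $\kappa=1/2$ and $r_0=4\rho$.

Conversely, assume (a). Two applications of Lemma 4.1 allow us to view $Y$ and $X$ as closed subsets of a Euclidean space. Fix $x_0\in X$, and let $X_1$ be the limit of a subsequence of $j^{-1}(X-x_0)$. Apply Lemma 4.2 to the couplings $j^{-1}c(x_0+jx,y)$. We obtain a $\lambda$-submetric coupling $c_1$ on $X_1\times Y$. It satisfies (3) on all balls, and (2) on balls of radius at least $r_0$. The same operation in the other variable gives a closed set $Y_1$ in duality with $X_1$. By Proposition 5.1, $X_1$ is bi-Lipschitz homeomorphic to some $\mathbb R^n$.

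Lemma 4.3(a) and (b), applied to $c_1$, give a bi-Lipschitz embedding $\psi:Y\to\mathbb R^n$ and constants $a,b>0$ with the following property. For all $y'\in Y$ and $h\in\mathbb R^n$, there is $y\in Y$ such that
$$\langle\psi(y)-\psi(y'),h\rangle\ge a|h|,\qquad|\psi(y)-\psi(y')|\le b .$$
Given $p\in\mathbb R^n$, let $\psi(y')$ be a nearest point of the closed set $\psi(Y)$, and take $h:=p-\psi(y')$. Then
$$|h|^2\le|p-\psi(y)|^2\le|h|^2-2a|h|+b^2 .$$
So $|h|\le b^2/(2a)$, and $\psi(Y)$ is relatively dense.

Now identify $Y$ with $\psi(Y)$ and exchange the roles of the spaces. The limit of the sets $j^{-1}(Y-y_0)$ is $\mathbb R^n$, so the same argument embeds $X$ as a relatively dense subset of $\mathbb R^n$. ■

Local compactness was used both to obtain Euclidean embeddings and to stop the growth of dimension in Proposition 5.1. Example 3 shows that it cannot simply be omitted. We do not know whether two closed subsets of a Hilbert space that are in duality, with arbitrary constants, must be bi-Lipschitz homeomorphic to Hilbert spaces.
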